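# Temporal Graph Neural Tangent Kernel with an Exact Graphon Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal graph neural tangent kernel Temp-G³NTK compares two event streams through a cosine encoding of event ages. Tieu et al. (2024) gave a graphon convergence theorem for growing graphs whose snapshots converge. Their argument treats one layer, Lipschitz graphons, and an induced kernel that omits the time encoding. We determine when snapshot convergence forces the time-encoded kernel itself to converge, at every depth and without a random graph model. Under exponential growth, this happens if and only if the graphon has a property that we call *rigidity*, and we compute the limit. We decide rigidity for all block models. When edges arrive together with their later endpoint, we also decide it for all graphons with Hölder exponent above 1/2: the only exceptions form an explicit family on the circle, and the exponent 1/2 is sharp. Under superexponential growth, every graphon gives convergence. Under polynomial growth, again with edges arriving with their later endpoint, the graph-level kernel converges for every graphon and almost every unit of time.

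## 1 Introduction

Graph neural tangent kernels describe infinitely wide graph neural networks by explicit formulas [2]. Their graphon limits explain why a predictor fitted on a small graph can be used on a large one [3]. For evolving graphs, Tieu et al. [1] introduced Temp-G³NTK. Their Theorem 5.4 states that if the snapshots of two growing graphs converge to graphons, then an induced graphon kernel converges in operator norm.

However, Temp-G³NTK depends on timestamps through its time encoding, which does not appear in that induced kernel. The hypothesis concerns each snapshot separately and up to relabelling, so it does not say which nodes or edges are old. This raises a question: *when does convergence of the snapshots force convergence of the time-encoded kernel, and what is the limit?*

**First**, we answer this with a necessary and sufficient condition for exponentially growing graphs. It covers all measurable graphons, all depths, and arbitrary dependence between events. If the graphons are rigid, the node-level kernel converges in Hilbert–Schmidt norm (Theorem 5.1). If a graphon is not rigid, even the scalar kernel value can oscillate forever (Theorem 5.3). **Second**, we make the condition explicit for block models and, when edges arrive with their later endpoint, for all Lipschitz graphons and beyond (Theorem 5.4). **Third**, we find the limit under superexponential and polynomial growth, where no condition on the graphon is needed (Theorems 5.1 and 5.6). We also recover the guarantee of [1] for the induced kernel, at all depths and without smoothness (Proposition 5.2).

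## 2 Temporal Graph Modeling

A *growing temporal graph* $G$ has nodes $1,2,\dots$ with real arrival times $\tau_1\le\tau_2\le\cdots\to\infty$. Write $n(t)=\#\{v:\tau_v\le t\}$. An *event* joins two nodes $u\neq v$ at a time $s\ge\max(\tau_u,\tau_v)$ and has a positive weight. Each pair has finitely many events, of total weight at most 1. This covers simple graphs and, after scaling, boundedly many interactions per pair. The snapshot $G^{(t)}$ is the weighted graph on $n(t)$ nodes formed by the events up to time $t$.

- $G$ is **prompt** if every event occurs at time $\max(\tau_u,\tau_v)$, as in a citation network.
- $G$ has **growth rate** $\lambda\in(0,\infty]$ if $n(t-a)/n(t)\to e^{-\lambda a}$ for every $a>0$.
- $G$ is **slow** if $\sum_n M(n)/n^2<\infty$, where $M(n)$ is the largest number of $\tau_1,\dots,\tau_n$ in a closed unit interval. This includes $\tau_v=v^\gamma$ for every $\gamma>0$.

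A *graphon* is a symmetric measurable $[0,1]$-valued kernel on a standard Borel probability space, by default $[0,1]$. Write $\operatorname{dens}(F,W)$ for the homomorphism density of a finite simple graph $F$. Two graphons are *equivalent* if all these densities agree. We write $G\to W$ if $\operatorname{dens}(F,G^{(t)})\to\operatorname{dens}(F,W)$ for all $F$.

Put $\deg_W(x)=\int W(x,y)\,dy$ and $\rho_W=\int\deg_W$. The moments of $\deg_W$ are star densities. Hence equivalent graphons have the same degree law, and $G\to W$ implies convergence of the normalized degree laws.

## 3 Preliminaries of Temp-G³NTK

### 3.1 Temporal Node Representations

Fix $q\in(0,1)$ and set $w_j=q^{j-1}$. The time encoding of [1, 4] is $\psi(a)=(\cos w_ja)_{j\le d}$. The representation of node $v$ is

$$h_v(t)=\frac1{n(t)}\sum_{\text{events at }v\text{ with time }s\le t}\text{weight}\cdot\psi(t-s).$$

This is [1, Eq. 1] with scaling factor $1/n(t)$ and no side features. Node features are added in Corollary 5.5. Note that $|h_v(t)|\le\sqrt d$.

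### 3.2 Neural Tangent Kernel

We use the standard closed forms [5] of the Gaussian expectations in [1, Section 4]:

$$k_0(c)=1-\frac{\arccos c}{\pi},\qquad k_1(c)=c\,k_0(c)+\frac{\sqrt{1-c^2}}{\pi}.$$

For nonzero $x,y$, let $\Theta_0=\langle x,y\rangle$, $c_0=\langle x,y\rangle/(|x||y|)$, and

$$c_l=k_1(c_{l-1}),\qquad \Theta_l=\Theta_{l-1}\,k_0(c_{l-1})+|x||y|\,c_l.$$

Set $\Theta_l=0$ if $x$ or $y$ is zero. Omitting the usual factor 2 in each layer would only multiply $\Theta_L$ by $2^{-L}$. The normalized Temp-G³NTK value is

$$K_L(G^{(t)},G'^{(t)})=\frac1{n(t)n'(t)}\sum_{v,v'}\Theta_L\big(h_v(t),h'_{v'}(t)\big).$$

The kernel $\Theta_L$ is continuous and positively homogeneous in each argument, and $|\Theta_L(x,y)|\le(L+1)|x||y|$.

Both $k_0$ and $k_1$ have nonnegative Taylor coefficients, and $k_0(0)=1/2$. By the Schur product theorem, $\Theta_l\succeq\Theta_{l-1}/2$ and $\Theta_1\succeq|x||y|c_1$ in the positive semidefinite order. Therefore

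$$\Theta_L(x,y)\succeq 2^{2-L}\,\mathbb E_{g\sim\mathcal N(0,I)}\big[\langle g,x\rangle_+\langle g,y\rangle_+\big]\qquad(L\ge1).\tag{1}$$

## 4 Proposed Limit Kernel and Rigidity

For $\lambda\in(0,\infty]$ and $A\ge0$, define

$$Y_\lambda(A)=e^{-A}\psi(A/\lambda)+\int_0^Ae^{-a}\psi(a/\lambda)\,da,$$

so that $Y_\infty=\psi(0)$. Let $S$ be the probability space of triples $s=(x,A,u)$ with independent coordinates, where $x,u$ are uniform on $[0,1]$ and $A\sim\mathrm{Exp}(1)$. The limit kernel is

$$\Theta_L^\infty(s,s')=\deg_W(x)\deg_{W'}(x')\,\Theta_L\big(Y_\lambda(A),Y_{\lambda'}(A')\big).$$

A *labelling* of $G^{(t)}$ is a measurable map $v_t:S\to\{1,\dots,n(t)\}$ whose fibres have equal measure.

We next describe the ways in which a graph can grow while every snapshot looks like $W$.

**Definition 4.1.** A *history* of $W$ consists of a standard Borel probability space $(\Omega,\mathbb P)$, a random variable $A\sim\mathrm{Exp}(1)$ on it, and jointly measurable symmetric kernels $U_a:\Omega^2\to[0,1]$ for $a\ge0$. With $\Omega_a=\{A\ge a\}$, we require:

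- **(H1)** $a\mapsto U_a(\omega,\omega')$ is nonincreasing and left-continuous.
- **(H2)** $U_a$ vanishes outside $\Omega_a^2$, and on $(\Omega_a,\mathbb P(\cdot\mid\Omega_a))$ it is equivalent to $W$.

The history is *prompt* if $U_a=U_0$ on $\Omega_a^2$ for all $a$.

Here $A$ is the age of a node, and $U_a$ is the graph $a$ time units ago. Put $D_a(\omega)=\int U_a(\omega,\omega')\,\mathbb P(d\omega')$. Then $e^aD_a$ is the normalized degree that the node had at that time.

**Definition 4.2.** A history is *steady* if, for every $a$, $e^aD_a\in\{0,D_0\}$ almost surely. A graphon is **rigid** if all its histories are steady, and **prompt-rigid** if all its prompt histories are steady.

Every $W$ has the *product history* $U_a=W(x,x')\mathbf 1\{A\ge a,\,A'\ge a\}$, where $x$ and $A$ are independent. It is prompt and steady.

## 5 Theoretical Analysis of Temp-G³NTK

### 5.1 Convergence of Temp-G³NTK

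**Theorem 5.1.** *Let $G\to W$ have growth rate $\lambda$, and assume one of the following:*

1. *$\lambda=\infty$;*
2. *$W$ is rigid;*
3. *$G$ is prompt and $W$ is prompt-rigid.*

*Assume the same of $G',W',\lambda'$. Then for every $d$ there are labellings such that, for every $L\ge1$,*

$$\Big\|\Theta_L\big(h_{v_t(s)}(t),h'_{v'_t(s')}(t)\big)-\Theta_L^\infty(s,s')\Big\|_{L^2(S\times S)}\to0.$$

*In particular, the kernel operators converge in operator norm, and*

$$K_L(G^{(t)},G'^{(t)})\to\rho_W\rho_{W'}\,\mathbb E\,\Theta_L\big(Y_\lambda(A),Y_{\lambda'}(A')\big).\tag{2}$$

The time encoding survives in the limit. For finite $\lambda$ we have $|Y_\lambda|<\sqrt d$ almost surely. The expectation in (2) is then strictly below the value $(L+1)d$ obtained by ignoring event ages.

The induced kernel of [1, Appendix D] is simpler to handle. Let $\|\cdot\|_\square$ be the cut norm.

**Proposition 5.2.** *Let $g_t(x)=\int W_t(x,y)X_t(x,y)\,dy$, where the graphons satisfy $\|W_t-W\|_\square\to0$ and the signals satisfy $\|X_t-X\|_2\to0$. Define $g$ from $(W,X)$, and let $g'_t,g'$ be a second such family. If $\Theta$ is continuous and $|\Theta(x,y)|\le C|x||y|$, then $\Theta(g_t,g'_t)\to\Theta(g,g')$ in $L^2([0,1]^2)$.*

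This applies to every $\Theta_L$ and to the one-layer kernel in the proof of [1, Theorem 5.4]. Both results are proved in Appendix A.

### 5.2 Necessity of Rigidity

**Theorem 5.3.** *Let $0<\lambda<\infty$, and suppose that $W$ is not rigid. There are simple temporal graphs $G\to W$ and $G^\circ\to W$ of growth rate $\lambda$, and an integer $d_0$, such that for all $d\ge d_0$ and $L\ge1$, at least one of*

$$K_L(G^{(t)},G^{(t)}),\qquad K_L(G^{(t)},G^{\circ(t)})$$

*has no limit. If $W$ is not prompt-rigid, both graphs can be taken prompt.*

So rigidity is exactly the condition under which snapshot convergence guarantees kernel convergence in all encoding dimensions. The proof, in Appendix B, builds one graph that alternates between two histories.

### 5.3 Classification of Rigid Graphons

Let $R_s$ denote rotation of the circle $\mathbb R/\mathbb Z$ by $s$. Call $W$ **rotating** if $\deg_W$ is nonconstant and

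$$W(x,y)=F(\varphi(x)-\varphi(y)),$$

where $F:\mathbb R/\mathbb Z\to[0,1]$ is continuous and even, $\varphi:[0,1]\to\mathbb R/\mathbb Z$ is continuous, and the law $\mu$ of $\varphi$ satisfies

$$R_s\mu\le e^{Cs}\mu\quad\text{for some }C>0\text{ and all }s\ge0.\tag{3}$$

For an analytic example, take $F(p)=(1+\cos2\pi p)/2$, and let $\varphi$ be the quantile function of the density $1+\frac12\cos2\pi p$.

**Theorem 5.4.**

*(a) Every graphon with constant degree is rigid.*

*(b) Every step graphon is prompt-rigid. Write it as a block matrix with distinct rows and positive block masses. It is rigid if and only if no nonzero row is entrywise at most another row.*

*(c) Every continuous graphon on $[0,1]$ with pairwise distinct rows $W(x,\cdot)$ is prompt-rigid.*

*(d) A graphon on $[0,1]$ that is Hölder with exponent $\alpha>1/2$ is prompt-rigid if and only if it is not rotating. This is false for $\alpha=1/2$.*

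The idea is that a prompt history moves the law of node types along an orbit of a compact group. A connected type space of zero area admits such a motion only if it is a circle. When there is no motion, type and age are independent, which lets us add node features.

**Corollary 5.5.** *Let $G\to W$ be prompt with finite growth rate $\lambda$, where $W$ is a step graphon or is as in (c). Give the nodes bounded static feature vectors, and let $z_v(t)$ be the weighted sum of the neighbours' features divided by $n(t)$. Suppose the empirical law of $(\deg(v)/n(t),z_v(t))$ converges to the law of $(D,Z)$. Then the empirical law of $[h_v(t)\,\|\,z_v(t)]$ converges to that of $[DY_\lambda(A)\,\|\,Z]$, with $A\sim\mathrm{Exp}(1)$ independent of $(D,Z)$. Consequently $K_L$ converges for any two such graphs.*

The hypothesis on the features involves single snapshots only. The proofs are in Appendix C.

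### 5.4 Convergence under Slow Growth

Let $\mathbb T_w$ be the closure of the line $\mathbb Rw$ in $(\mathbb R/2\pi\mathbb Z)^d$. Let $\zeta,\zeta'$ be independent and Haar distributed on it.

**Theorem 5.6.** *Let $G\to W$ and $G'\to W'$ be prompt and slow, with $W,W'$ arbitrary. Use the encoding $\psi(\kappa a)$. For almost every $\kappa>0$ and all $d,L\ge1$,*

$$K_L(G^{(t)},G'^{(t)})\to\tfrac14\rho_W\rho_{W'}\,\mathbb E\,\Theta_L(\cos\zeta,\cos\zeta').$$

An exceptional set is unavoidable. For complete graphs with $\tau_v=v$, $d=1$ and $\kappa=2\pi$, the kernel is $(L+1)\cos^2(2\pi t)+o(1)$. The proof is in Appendix D.

## 6 Related Work

**Graphon kernels and networks.** The closest work is [1], which we compare with ours in Appendix E. Krishnagopal and Ruiz [3] prove convergence of static graph tangent kernels. Levie [6] proves cut-distance continuity of message passing, and Proposition 5.2 is an elementary statement of that kind.

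**Limits of growing and temporal graphs.** Borgs et al. [7] compute the limits of specific growth rules. In our language, their uniform attachment rule is an unsteady history of $1-\max(x,y)$. By Theorem 5.4(c), this graphon is prompt-rigid although it is not rigid. Ordered graph limits [8] and decorated graphons [9] include the arrival order or the edge time series in the model. We ask when that information is forced by unlabelled snapshots, and we know of no earlier characterization.

**Tools.** We extract limits through exchangeable arrays, following Diaconis and Janson [10]. The metric on rows and the use of compact symmetry groups follow Lovász and Szegedy [11], although our symmetries need not preserve the measure. Appendix D uses the second-moment method of metric equidistribution theory [12].

## 7 Conclusion

Under exponential growth, rigidity is the exact condition for the graphon guarantee of the time-encoded kernel. In each convergent regime above, the graph-level limit without side features depends on the graphons only through their edge densities.

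The results are asymptotic and give no rates. Slow growth with late events remains open, as does growth between slow and exponential. For non-prompt growth our criterion is exact, but we have made it explicit only for constant-degree and step graphons.

## A Convergence to the Limit Kernel

### A.1 Preliminaries

We use two published results.

**(F1)** [13, 14] If $W_1,W_2$ are equivalent, there is a coupling $\Pi$ of their probability spaces such that $W_1(x,x')=W_2(y,y')$ for $\Pi\otimes\Pi$-almost all $((x,y),(x',y'))$.

**(F2)** (Aldous–Hoover; [15, Chapter 7].) Let $(A_i,N_{ij})_{i\ne j}$ be an infinite jointly exchangeable array with values in standard Borel spaces. Suppose that subarrays on disjoint index sets are independent. Then it has the law of $(A(\omega_i),N(\omega_i,\omega_j,\xi_{\{i,j\}}))$, for measurable $A,N$ and i.i.d. uniform $\omega_i,\xi_{\{i,j\}}$.

In Appendices A–C, a finite $\lambda$ is normalized to 1 by rescaling time. This replaces $w_j$ by $w_j/\lambda$. We write $Y=Y_1$.

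For a history $H$, let $N_\omega$ be the measure on $[0,\infty)$ with $N_\omega([a,\infty))=D_a(\omega)$, and put $h^H(\omega)=\int\psi\,dN_\omega$. By (H2), $\mathbb ED_a=\rho_We^{-2a}$, so

$$\mathbb EN_\omega(da)=2\rho_We^{-2a}\,da.\tag{4}$$

### A.2 Detailed Proofs

**Lemma A.1.** *Let $G\to W$ have growth rate 1. Every sequence of times tending to infinity has a subsequence along which the empirical law of $h_v(t)$ converges to the law of $h^H$, for some history $H$ of $W$. If $G$ is prompt, $H$ can be taken prompt.*

*Proof.* Sample nodes $v_1,v_2,\dots$ of $G^{(t)}$ independently and uniformly. Let $A_i=t-\tau_{v_i}$. Let $N_{ij}$ be the sum of $\text{weight}\cdot\delta_{t-s}$ over the events between $v_i$ and $v_j$ with $s\le t$.

These variables lie in compact metrizable spaces, namely $[0,\infty]$ and the subprobability measures on $[0,\infty]$. Pass to a subsequence along which the array converges in law. The limit satisfies the hypotheses of (F2). Define

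$$U_a(\omega,\omega')=\int_0^1N(\omega,\omega',\xi)([a,\infty])\,d\xi.$$

This satisfies (H1), and the growth assumption gives $A\sim\mathrm{Exp}(1)$.

The conditions $N_{ij}=N_{ji}$ and $N_{ij}((\min(A_i,A_j),\infty])=0$ are closed, so they pass to the limit. For prompt $G$, so does $N_{ij}([0,\min(A_i,A_j)))=0$. Set $U\equiv0$ on the null set of exceptional pairs. Then $U_a$ is symmetric, vanishes outside $\Omega_a^2$, and is prompt when $G$ is.

For a simple graph $F$ on $\{1,\dots,k\}$, the array at time $t$ satisfies

$$\mathbb E\prod_{i\le k}\mathbf 1\{A_i\ge a\}\prod_{ij\in E(F)}N_{ij}([a,\infty])=\Big(\frac{n(t-a)}{n(t)}\Big)^k\operatorname{dens}(F,G^{(t-a)})\to e^{-ka}\operatorname{dens}(F,W).$$

Taking $F$ to be an edge shows that the limiting mean measure of $N_{12}$ has no atoms. So, for each $a$, the integrand is almost surely continuous at the limit array. Passing to the limit gives (H2).

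Finally, consider $m^{-1}\sum_{j=2}^{m+1}\int\psi\,dN_{1j}$. By conditional independence, it is within $\sqrt{d/m}$ in $L^2$ of $h_{v_1}(t)$ at time $t$, and of $h^H(\omega_1)$ in the limit. For fixed $m$ it converges in law, because the limiting $N_{1j}$ have no mass at $\infty$. Let $m\to\infty$. ∎

**Lemma A.2.** *If $H$ is steady, then $h^H$ has the law of $\deg_W(x)Y(A)$ on $S$.*

*Proof.* On $\{D_0>0\}$, let $B=\sup\{a:D_a>0\}\le A$. Steadiness at rational $a$, together with (H1), gives almost surely

$$D_a=e^{-a}D_0\mathbf 1\{a\le B\}\quad\text{for all }a.$$

Hence $h^H=D_0Y(B)$. For Borel $I\subset(0,1]$, (H2) gives

$$\mathbb P(B\ge a,\,D_0\in I)=\mathbb P(e^aD_a\in I)=e^{-a}\Pr(\deg_W\in I).$$

So, conditionally on $D_0>0$, the variable $B$ is $\mathrm{Exp}(1)$ and independent of $D_0$. On $\{D_0=0\}$ we have $h^H=0$. ∎

*Proof of Theorem 5.1.* We first show that the empirical law of $h_v(t)$ converges to the law of $\deg_W(x)Y_\lambda(A)$. For finite $\lambda$, this follows from Lemmas A.1 and A.2. For $\lambda=\infty$, every $a>0$ gives

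$$\Big|h_v(t)-\psi(0)\frac{\deg(v)}{n(t)}\Big|\le\sup_{b\le a}|\psi(b)-\psi(0)|+2\sqrt d\,\frac{n(t-a)}{n(t)}.$$

Let $t\to\infty$ and then $a\to0$, and use convergence of the degree laws.

All these laws are supported in one ball, so they converge in quadratic Wasserstein distance. Realize the optimal couplings using the spare coordinate $u$ of $S$. This gives labellings with $h_{v_t(s)}(t)\to\deg_W(x)Y_\lambda(A)$ in $L^2(S)$. The theorem follows because $\Theta_L$ is bounded and uniformly continuous on pairs from that ball, and is homogeneous. ∎

*Proof of Proposition 5.2.* Write $g_t-g=\int W_t(X_t-X)\,dy+\int(W_t-W)X\,dy$. The first term has norm at most $\|X_t-X\|_2$.

The second term is a linear contraction applied to $X$. If $X$ is the indicator of a rectangle, this term is bounded by 1 and has $L^1$ norm at most $2\|W_t-W\|_\square$. It therefore tends to 0 in $L^2$. By density, the same holds for every $X$.

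Thus $g_t\to g$ and $g'_t\to g'$ in $L^2$. The kernels converge in measure and are dominated by $C|g_t(x)||g'_t(x')|$, which converges in $L^2$. Vitali's theorem finishes the proof. ∎

## B Necessity of Rigidity

Fix an unsteady history $H$ of $W$, chosen prompt in the prompt case. Let $H^\circ$ be the product history, and let $\nu,\nu^\circ$ be the laws of $h^H,h^{H^\circ}$. Write $\langle\nu_1,\nu_2\rangle_L=\iint\Theta_L\,d\nu_1\,d\nu_2$.

**Lemma B.1.** *There is $d_0$ such that $\langle\nu-\nu^\circ,\nu-\nu^\circ\rangle_L>0$ for all $d\ge d_0$ and $L\ge1$.*

*Proof.* Let $\Phi_H(f)=\mathbb E(\int f\,dN_\omega)_+$. By (4), this functional is Lipschitz on $L^1(e^{-2a}da)$.

We claim that $\Phi_H\ne\Phi_{H^\circ}$. Suppose otherwise. Fix $a$, and put $V=e^aD_a$ and $f_s=e^a\mathbf 1_{[a,\infty)}-s$. Evaluating in the product history gives

$$\mathbb E(V-sD_0)_+=\Phi_{H^\circ}(f_s)=(1-s)\rho_We^{-a}\qquad(0\le s\le1).$$

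The case $s=1$ gives $V\le D_0$. The cases $s=0$ and $s=1/2$ then give

$$0=\mathbb E\big[V/2-(V-D_0/2)_+\big]=\tfrac12\,\mathbb E\min(V,D_0-V).$$

So $V\in\{0,D_0\}$, and $H$ is steady. This contradiction proves the claim.

The functions $\cos(w_ja)$, $j\ge1$, span a dense subspace of $L^1(e^{-2a}da)$. Indeed, suppose a bounded $\chi$ annihilates all of them. Then $w\mapsto\int_0^\infty\chi(a)\cos(wa)e^{-2a}da$ is analytic for $|\operatorname{Im}w|<2$, and its zeros accumulate at 0. It vanishes identically, so $\chi=0$ by Fourier uniqueness.

Hence the two functionals differ at some $\sum_{j\le d_0}g_j\cos(w_ja)$. For $d\ge d_0$, the continuous function $g\mapsto\int\langle g,h\rangle_+\,d(\nu-\nu^\circ)(h)$ is therefore not identically zero. Now apply (1). ∎

*Proof of Theorem 5.3.* Put $t_k=k^2$ and $\ell_k=t_k-t_{k-1}$. Let $(\Omega^k,\mathbb P_k,U^k)$ be $H$ for even $k$ and $H^\circ$ for odd $k$. We build a random graph in epochs. In epoch $k$, the nodes carry states forming a Poisson process of intensity $e^{t_k}\mathbb P_k$.

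*Nodes.* In epoch 1, sample this process, and let a node with state $\omega$ arrive at time $t_1-A(\omega)$.

For $k\ge2$, use (F1) to couple $U^{k-1}_0$ on $\Omega^{k-1}$ with $U^k_{\ell_k}$ on $\Omega^k_{\ell_k}$. Give each old node a new state, drawn independently from the conditional law of the coupling. These states form a Poisson process of intensity

$$e^{t_{k-1}}\mathbb P_k(\cdot\mid\Omega^k_{\ell_k})=e^{t_k}\,\mathbb P_k|_{\Omega^k_{\ell_k}}.$$

Add new nodes from an independent Poisson process of intensity $e^{t_k}\mathbb P_k$ on $\{A<\ell_k\}$. They arrive at the times $t_k-A$.

*Events.* Give each pair an independent uniform variable $\xi_{uv}$, fixed forever. At time $t_k-a$, with $0\le a\le\ell_k$ (any $a\ge0$ if $k=1$), declare $u,v$ adjacent when $\xi_{uv}\le U^k_a(\omega_u,\omega_v)$.

By the coupling, the two definitions at each epoch boundary agree almost surely. By (H1), the times at which a pair is adjacent form a closed half-line or the empty set. Put one event of weight 1 at the left endpoint. This defines $G$, which is prompt if $H$ is.

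*Snapshots.* For fixed $t$, $n(t)$ is Poisson with mean $e^t$. By (H2), given $n(t)$, the snapshot is a $W$-random graph up to relabelling. For such a graph on $n$ nodes, the mean squared error of $\operatorname{dens}(F,\cdot)$ is $O_F(1/n)$, since disjoint tuples of nodes are independent.

Thus $n(t)e^{-t}-1$ and $\operatorname{dens}(F,G^{(t)})-\operatorname{dens}(F,W)$ have mean square $O(e^{-t})$. By Borel–Cantelli, they tend to zero almost surely along every grid $\frac1m\mathbb N$. Node counts and homomorphism counts are monotone in $t$, so letting $m\to\infty$ gives convergence along all $t$. Hence, almost surely, $G\to W$ with growth rate 1.

*Features.* Define $\tilde h_v$ like $h_v(t_k)$, but assign each edge the age $\sup\{a:\xi_{uv}\le U^k_a(\omega_u,\omega_v)\}$. This is its true age whenever an endpoint is new. Therefore

$$|h_v(t_k)-\tilde h_v|\le2\sqrt d\,n(t_{k-1})/n(t_k)\to0.$$

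Given $n(t_k)$ and $\omega_v$, the $n(t_k)-1$ summands of $\tilde h_v$ are bounded and i.i.d. Their mean is $h^H(\omega_v)$ for even $k$ and $h^{H^\circ}(\omega_v)$ for odd $k$. So the empirical feature law converges in probability to $\nu$ along even $k$, and to $\nu^\circ$ along odd $k$.

Build $G^\circ$ in the same way, using $H^\circ$ in every epoch. Pass to even and odd subsequences on which all these convergences are almost sure for every $d$, and fix a realization. If both kernel values in the theorem had limits, then

$$\langle\nu,\nu\rangle_L=\langle\nu^\circ,\nu^\circ\rangle_L=\langle\nu,\nu^\circ\rangle_L.$$

This contradicts Lemma B.1. ∎

## C Classification of Rigid Graphons

### C.1 Preliminaries

**(F3)** (Freudenthal–Hurewicz; [16, Section 1.6].) A self-map of a compact metric space that does not decrease distances is a surjective isometry.

**(F4)** [17] The following hold for compact metrizable groups:

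- Quotient spaces of a totally disconnected group by closed subgroups are totally disconnected.
- A nontrivial connected group contains a nontrivial closed connected abelian subgroup.
- A connected, locally connected abelian group is a product of circles (Pontryagin).

Let $W$ be continuous on $[0,1]^2$, or a step graphon. Let $J$ be its set of distinct rows, and let $\mu$ be the law of a random row. Regard $W$ as a kernel on $J$, with the metric

$$r(p,p')=\max_{z\in J}|W(p,z)-W(p',z)|.$$

Then $J$ is compact, $W$ is continuous on $J^2$, and $\mu$ has full support. Let $\Gamma$ be the group of bijections $\gamma$ of $J$ with $W(\gamma p,\gamma p')=W(p,p')$ for all $p,p'$. It is a closed group of isometries, hence compact.

Given a prompt history, use (F1) to enlarge $\Omega$ by a variable $X\sim\mu$ such that $U_0(\omega,\omega')=W(X(\omega),X(\omega'))$ almost everywhere. Let $\mu_a$ be the law of $X$ given $A\ge a$. The path $a\mapsto\mu_a$ is continuous, and $e^{-a}\mu_a$ is nonincreasing.

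If this path is constant, then $X$ is independent of $A$. In that case $e^aD_a=D_0$ on $\Omega_a$, so the history is steady.

**Lemma C.1.** *For every $a$, the measure $\mu_a$ lies in the orbit $\Gamma\mu$.*

*Proof.* By promptness and (H2), the graphons $(J,\mu,W)$ and $(J,\mu_a,W)$ are equivalent. Let $\Sigma\subset J^2$ be the support of the coupling in (F1). By continuity, $W(p,p')=W(y,y')$ for all $(p,y),(p',y')\in\Sigma$.

The first projection of $\Sigma$ is $J$, so we can choose $\gamma:J\to J$ with $(p,\gamma p)\in\Sigma$. Then

$$r(\gamma p,\gamma p')\ge\sup_z|W(\gamma p,\gamma z)-W(\gamma p',\gamma z)|=r(p,p').$$

By (F3), $\gamma$ is a bijection, so $\gamma\in\Gamma$. If $(p,y)\in\Sigma$, then $W(y,\gamma z)=W(p,z)=W(\gamma p,\gamma z)$ for all $z$, whence $y=\gamma p$. Thus $\mu_a=\gamma\mu$. ∎

### C.2 Detailed Proofs

*Proof of Theorem 5.4(a).* By (H2), $e^aD_a=\rho_W=D_0$ almost surely on $\Omega_a$. ∎

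*Proof of (b).* Here $\Gamma$ is finite, so $\mu_a$ is constant by Lemma C.1. This proves prompt-rigidity. Let $B$ be the block matrix and $\mu_i$ the block masses.

Suppose no nonzero row is dominated by another, and take any history. By (F1), there are types $T_a$ on $\Omega_a$, with conditional law $\mu$, such that $U_a=B_{T_aT'_a}$ almost everywhere. The type is determined by $\omega$, because two types possible at the same $\omega$ would have equal rows.

For $a<b$, let $\Sigma$ be the support of the law of $(T_b,T_a)$ on $\Omega_b$. By (H1),

$$B_{ii'}\le B_{jj'}\quad\text{for }(i,j),(i',j')\in\Sigma.\tag{5}$$

For a set $I$ of types, let $\Sigma(I)$ be its set of neighbours in $\Sigma$. Since $\Omega_b\subset\Omega_a$, we have $\mu(I)\le e^{b-a}\mu(\Sigma(I))$. There are finitely many subset masses. So there is $\eta>0$, depending only on $\mu$, such that $b-a\le\eta$ implies $\mu(I)\le\mu(\Sigma(I))$ for all $I$.

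For such $a,b$, the weighted Hall theorem gives a coupling $Q$ of $\mu$ with itself that is supported in $\Sigma$. Its marginals give

$$\sum Q_{ij}Q_{i'j'}(B_{jj'}-B_{ii'})=0.$$

Hence equality holds in (5) on the support of $Q$.

Take $(i,j)\in\Sigma$ and $j^*$ with $Q_{ij^*}>0$. Whenever $Q_{i'j'}>0$, we have $B_{j^*j'}=B_{ii'}\le B_{jj'}$. Thus $\deg(j^*)=\deg(i)$, and row $j^*$ is at most row $j$. By assumption, either $j=j^*$ or row $j^*$ is zero. This proves $e^bD_b\in\{0,e^aD_a\}$. Chaining steps of length at most $\eta$ gives steadiness.

Conversely, let a nonzero row $i$ be dominated by row $j\neq i$, and fix $0<\varepsilon\le\mu_j/\mu_i$. Form a law $\mu'$ from $\mu$ by moving mass $\varepsilon\mu_i$ from $j$ to $i$. Give each node, independently, an age $A\sim\mathrm{Exp}(1)$, an initial type with law $\mu'$, and an exponential clock $E$ of rate $\varepsilon$.

For $a\le A$, let $T_a$ be the initial type, except that $i$ becomes $j$ when $A-a\ge E$. Given $A\ge a$, an initial type $i$ survives with probability $1/(1+\varepsilon)$, so $T_a$ has law $\mu$. Therefore $U_a=B_{T_aT'_a}$ on $\Omega_a^2$ is a history. For $a>0$, with positive probability,

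$$0<e^aD_a=\deg(i)<\deg(j)=D_0.$$

So it is not steady. ∎

*Proof of (c).* Here $J$ is homeomorphic to $[0,1]$. If $\gamma\in\Gamma$ is increasing, then $\gamma^kp$ is monotone in $k$ and converges. Hence

$$r(p,\gamma p)=r(\gamma^kp,\gamma^{k+1}p)\to0,$$

so $\gamma$ is the identity. Thus $|\Gamma|\le2$, and $\mu_a$ is constant. ∎

*Proof of (d).* Suppose $W$ is $\alpha$-Hölder with $\alpha>1/2$ and has an unsteady prompt history. The space $J$ is an $\alpha$-Hölder image of $[0,1]$. It is therefore connected and locally connected, and its two-dimensional Hausdorff measure is zero.

The orbit $\Gamma\mu$ contains the nonconstant path $\mu_a$. By (F4), $\Gamma$ contains a nontrivial closed connected abelian subgroup $T$.

*Step 1: every such $T$ is transitive.* Choose $p\in J$ and $\gamma\in T$ with $\Delta=r(p,\gamma p)>0$. Suppose the orbit $O=Tp$ is not all of $J$. By connectedness, $r(\cdot,O)$ takes every value $s\in[0,\varepsilon]$, for some $0<\varepsilon<\Delta/2$.

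For each such $s$, choose $z$ with $r(z,O)=s$. After moving $z$ by $T$, we may assume $r(z,p)=s$. On the connected set $Tz$, the function $r(\cdot,O)$ equals $s$. The function $r(\cdot,p)$ equals $s$ at $z$ and is at least $\Delta-s$ at $\gamma z$.

So the image of the Lipschitz map $(r(\cdot,O),r(\cdot,p)):J\to\mathbb R^2$ contains

$$\{(s,u):0\le s\le\varepsilon,\ s\le u\le\Delta-s\}.$$

This set has positive area, which is a contradiction.

*Step 2: $J$ is a circle.* A faithful transitive action of an abelian group is free, so $T$ is homeomorphic to $J$. By (F4), $T$ contains a circle subgroup. Apply Step 1 to that subgroup. This identifies $J$ with $\mathbb R/\mathbb Z$ in such a way that all rotations belong to $\Gamma$. Hence $W(p,p')=F(p-p')$ with $F$ continuous and even. Let $\varphi(x)$ be the row of $x$.

*Step 3: condition (3).* An orientation-preserving element of $\Gamma$ that fixes a point is the identity, by the iteration argument in (c). So the rotations have index at most 2 in $\Gamma$. Thus $\Gamma\mu$ is a union of at most two disjoint compact rotation orbits, and the path $\mu_a$ stays in one of them.

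The path is nonconstant, so only finitely many rotations fix $\mu$. We can therefore lift it as $\mu_a=R_{\theta(a)}\mu$, where $\theta$ is real, continuous and nonconstant, and $\theta(0)=0$. Monotonicity of $e^{-a}\mu_a$ gives

$$R_{\theta(a')-\theta(a)}\mu\le e^{a'-a}\mu\qquad(a\le a').$$

After reversing the orientation if needed, choose $b$ with $z=\theta(b)>0$. Among the first times at which $\theta$ hits $0,z/m,\dots,z$, two consecutive ones differ by at most $b/m$. Hence $R_{z/m}\mu\le e^{b/m}\mu$ for every $m$. Iteration and weak continuity give (3) with $C=b/z$. By (a), the degree is nonconstant. So $W$ is rotating.

*Step 4: the converse.* Let $W$ be rotating, and put $\mu_a=R_{a/C}\mu$. By (3), $e^{-a}\mu_a$ decreases continuously to zero. So there is a pair $(A,X)$ with $\mathbb P(A\ge a,X\in\cdot)=e^{-a}\mu_a$. Then $U_a=F(X-X')$ on $\Omega_a^2$ is a prompt history.

With $f=F*\mu$, we have $D_0=f(X)$ and $e^aD_a=f(X-a/C)$ on $\Omega_a$. Condition (3) forces $\mu$ to have full support. By continuity, steadiness would give $f(p-s)\in\{0,f(p)\}$ for all $p$ and $s$. Taking $p-s$ to be a maximum point of $f$ would make $f$ constant. This is excluded, so the history is unsteady.

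*Step 5: the exponent $1/2$.* Let $W_0$ be the analytic example in Section 5.3. Let $(\varphi_1,\varphi_2):[0,1]\to[0,1]^2$ be the Hilbert curve, which is measure preserving and $1/2$-Hölder. Put

$$W(x,y)=\tfrac12W_0(\varphi_1(x),\varphi_1(y))+\tfrac12\varphi_2(x)\varphi_2(y).$$

Adding an independent uniform coordinate to the history in Step 4 gives an unsteady prompt history of $W$. The row space of $W$ is a cylinder, whereas that of a rotating graphon is a circle. So $W$ is $1/2$-Hölder, not prompt-rigid, and not rotating. ∎

*Proof of Corollary 5.5.* Include the feature of $v_i$ in the array of Lemma A.1. In the limit it is a function $\chi(\omega_i)$. The same averaging argument shows that $(h_v,\deg(v)/n,z_v)$ converges in law along the subsequence to

$$\Big(h^H,\ D_0,\ \int U_0(\cdot,\omega')\chi(\omega')\,\mathbb P(d\omega')\Big).$$

The last two entries are functions of $X$, and by hypothesis they have the law of $(D,Z)$. The proofs of (b) and (c) show that $X$ is independent of $A$ and that $h^H=D_0Y(A)$. So all subsequential limits are the stated law. ∎

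## D Convergence under Slow Growth

*Proof of Theorem 5.6.* Let $c_{uv}$ be the total weight of a pair, and put $b_v=\sum_{u<v}c_{uv}$. With $n=n(t)$, promptness gives

$$h_v(t)=\frac{b_v}n\,\psi(\kappa(t-\tau_v))+\frac1n\sum_{v<u\le n}c_{uv}\,\psi(\kappa(t-\tau_u)).\tag{6}$$

For integers $m\ge0$, define

$$S_n(\kappa)=\frac1{n^3}\sum_{v\le n}\Big|\sum_{v<u\le n}c_{uv}e^{i\kappa\tau_u}\Big|^2,\qquad T_{n,m}(\kappa)=\Big|\frac1n\sum_{v\le n}\Big(\frac{b_v}n\Big)^me^{i\kappa\tau_v}\Big|^2.$$

The Fejér density $(1-\cos\kappa)/(\pi\kappa^2)$ is positive almost everywhere and has Fourier transform $(1-|s|)_+$. At most $2nM(n)$ ordered pairs $u,u'\le n$ satisfy $|\tau_u-\tau_{u'}|\le1$. Expanding the squares therefore bounds the Fejér integrals of $S_n$ and $T_{n,m}$ by $2M(n)/n$.

Fix $\varepsilon>0$ and put $n_j=\lfloor(1+\varepsilon)^j\rfloor$. Since $M$ is nondecreasing, slowness implies $\sum_jM(n_j)/n_j<\infty$. Hence $S_{n_j}\to0$ and $T_{n_j,m}\to0$ for almost every $\kappa$.

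For large $j$ and $n_j\le n\le n_{j+1}$, these quantities change by $O_m(\varepsilon)$, because all summands are bounded. Let $\varepsilon\to0$ along a sequence. Then $S_n\to0$ and $T_{n,m}\to0$ almost everywhere.

Discard countably many null sets, so that this holds for both graphs at every argument $\kappa\langle k,w\rangle$ with $d\ge1$, $k\in\mathbb Z^d$ and $\langle k,w\rangle\ne0$. Since $S_n(\kappa w_j)\to0$, the second term of (6) tends to zero in mean square over $v$.

Now consider the empirical law of

$$\big(b_v/n,\ \kappa(t-\tau_v)w\big)\in[0,1]\times\mathbb T_w.$$

The nontrivial characters of $\mathbb T_w$ are the functions $e^{i\langle k,\zeta\rangle}$ with $\langle k,w\rangle\ne0$. Because $T_{n,m}\to0$, every subsequential limit $(B,\zeta)$ satisfies $\mathbb EB^me^{i\langle k,\zeta\rangle}=0$ for these $k$ and all $m$. By Stone–Weierstrass, $\zeta$ is Haar distributed and independent of $B$. Counting edges gives $\mathbb EB=\rho_W/2$.

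The same holds for $G'$. By homogeneity, every subsequential limit of $K_L$ equals

$$\mathbb E\,\Theta_L(B\cos\zeta,B'\cos\zeta')=\tfrac14\rho_W\rho_{W'}\,\mathbb E\,\Theta_L(\cos\zeta,\cos\zeta').\qquad∎$$

## E Detailed Comparison with Previous Work

- **Kernel.** The proof of [1, Theorem 5.4] takes $L=1$ and uses a signal built from adjacency indicators. Proposition 5.2 covers that kernel and all deeper ones. Theorems 5.1, 5.3 and 5.6 concern the cosine-encoded kernel of [1, Section 4].
- **Graphs.** That proof uses Bernoulli samples from Lipschitz graphons. Our graphs may be deterministic, and our criterion applies to all measurable graphons. For the time-encoded kernel we assume a growth law, on which the limit depends.
- **Mode of convergence.** That proof passes through $L^2$ convergence of adjacency kernels [1, Lemma D.1]. A 0/1 kernel is always at $L^2$ distance $1/2$ from $W\equiv1/2$, so we use only homomorphism densities or the cut norm.
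- **Necessity.** Neither [1] nor [3] has a converse. By Theorems 5.3 and 5.4, snapshot convergence can fail to give convergence of the time-encoded kernel even for prompt graphs with an analytic graphon. For exponentially growing prompt graphs with Lipschitz graphons, the rotating graphons are the only exceptions.
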